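\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ms}{\mathscr}
\newcommand{\msf}{\mathsf}

\title{Low-Degree Learning and Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Eskenazis, Ivanisvili and Streck states that, for large $n$,
learning a Boolean function of degree $d$ on $\{-1,1\}^n$ with squared
$L_2$-error $\e$ takes $\Omega((1-\sqrt{\e})2^d\log n)$ queries. We give a
one-page proof which constructs no separated set: Bessel's inequality directly
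bounds the number of decision trees that one hypothesis can approximate. The
argument covers every $\e\in[0,1)$ and raises the leading coefficient from
$(1-\sqrt{\e})2^{d-2}$ to $(1-\e)2^{d-1}$. The original statement also contains
a secondary bound $d\log_2(n/d)$. We prove it for $\e<2/3$, show that it can
fail for each $\e\geq2/3$, and give a corrected form valid for all $\e<1$.
Finally, we recover the accompanying two-sided estimate for the metric entropy
of bounded polynomials, with $\e^{-2}$ in place of $\e^{-4}$ and without the
theorem of Dinur, Friedgut, Kindler and O'Donnell.
\end{abstract}

\section{Introduction}

Equip $\{-1,1\}^n$ with the uniform probability measure. The Walsh functions
$w_S(x)=\prod_{i\in S}x_i$, where $S\subseteq\{1,\ldots,n\}$, form an
orthonormal basis of $L_2(\{-1,1\}^n)$, and the degree of
$f=\sum_S\hat f(S)w_S$ is the largest size of a set $S$ with $\hat f(S)\neq0$.
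Among the functions of degree at most $d$, let $\ms{F}_{n,d}$ consist of those
with values in $[-1,1]$ and $\ms{B}_{n,d}$ of those with values in $\{-1,1\}$.

\subsection{Learning low-degree functions}

A learner sees the values of an unknown member $f$ of a class $\ms{F}$ at $Q$
points and must return some $h:\{-1,1\}^n\to\R$ with $\|h-f\|_{L_2}^2\leq\e$.
We write $\msf{Q}(\ms{F},\e)$ for the least $Q$ that suffices when the learner
chooses the points, deterministically and adaptively. We write
$\msf{Q}_r(\ms{F},\e,\delta)$ for the least $Q$ that suffices when the points
are independent and uniform, and the learner may fail with probability at most
$\delta$ for each $f$.

Linial, Mansour and Nisan \cite{LMN93} learned $\ms{F}_{n,d}$ from
$O_{d,\e,\delta}(n^d\log n)$ random examples, and Eskenazis and Ivanisvili
\cite{EI22} reduced this number to $O_{d,\e,\delta}(\log n)$. In the other
direction, $\Omega(2^d\log n)$ queries were known to be necessary for learning
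decision trees of depth $d$ exactly (see \cite[Theorem~1]{BH19} and the
references there). The main theorem of Eskenazis, Ivanisvili and Streck
\cite[Theorem~1]{EIS23} is a lower bound of this order for approximate
learning. The purpose of this paper is to give a simpler proof of it, in the
following form.

\begin{theorem}\label{thm:main}
Let $1\leq d\leq n$, $\e\in[0,1)$ and $\delta\in(0,1)$. Put $m=2(n-d+1)$,
$r=\lfloor\frac{1}{1-\e}\rfloor$ and
\begin{equation}\label{eq:Lambda}
\Lambda\eqdef\max\bigg\{2^{d-1}\big((1-\e)\log_2m-1\big),\
\log_2\bigg(\frac{2}{r}\sum_{j=0}^d\binom nj\bigg)\bigg\}.
\end{equation}
Then $\msf{Q}(\ms{B}_{n,d},\e)\geq\Lambda$ and
$\msf{Q}_r(\ms{B}_{n,d},\e,\delta)\geq\Lambda+\log_2(1-\delta)$.
\end{theorem}

The statement in \cite{EIS23} has $\max\{A,B\}$ in place of $\Lambda$, where
\begin{equation}
A\eqdef(1-\sqrt{\e})2^{d-2}\log_2n-(d+1)2^{d-2}
\qquad\mbox{and}\qquad B\eqdef d\log_2(n/d).
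\end{equation}

\begin{corollary}\label{cor:EIS}
Theorem \ref{thm:main} holds with $A$ in place of $\Lambda$ for all
$\e\in[0,1)$, and with $\max\{A,B\}$ in place of $\Lambda$ for all
$\e\in[0,\frac23)$.
\end{corollary}

\begin{proof}
As $m\geq n/d\geq 2^{-d}n$ and $\e\leq\sqrt\e$, the first term of
\eqref{eq:Lambda} is at least $2A$. This suffices if $A\geq0$, and the bounds
with $A$ are trivial otherwise. If $\e<\frac23$, then $r\leq2$ and the second
term is at least $\log_2\binom nd\geq B$.
\end{proof}

In \cite{EIS23} the term $B$ is asserted for all $\e<1$, but the restriction
above cannot be removed. For every $\e\geq\frac23$, the bounds with $B$ fail
in both models when $n=5$ and $d=1$ (Remark \ref{rem:sharp}). The second term
of \eqref{eq:Lambda} is the replacement for $B$ in that range.

\subsection{Counting in balls and metric entropy}

Let $\msf{M}(\ms{F},\rho)$ be the packing number of $\ms{F}$, that is, the
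largest size of a subset of $\ms{F}$ whose pairwise $L_2$-distances exceed
$\rho$. The proof in \cite{EIS23} has three steps. It bounds the query
complexity in terms of $\msf{M}(\ms{B}_{n,d},2\sqrt\e)$, builds a system of
sets with small intersections by the probabilistic method, and turns these sets
into well-separated decision trees. We keep the shape of those trees, but use
all of them and replace separation by the following observation.

\begin{proposition}\label{prop:count}
Let $\ms{G}$ be a class of Boolean functions on $\{-1,1\}^n$, and suppose that
each closed ball of radius $\sqrt\e$ in $L_2$ contains at most $K$ members of
$\ms{G}$. If an algorithm, possibly adaptive and randomized, uses $Q$ values of
$f$ and achieves $\|h-f\|_{L_2}^2\leq\e$ with probability at least $1-\delta$
for each $f\in\ms{G}$, then
\begin{equation}\label{eq:count}
(1-\delta)|\ms{G}|\leq2^QK.
\end{equation}
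\end{proposition}

The full family of trees is a Cartesian product, so estimating $K$ reduces to
one factor, where Bessel's inequality does the work. Besides being shorter,
this route reaches values of $\e$ that packings cannot. Indeed, if $M$ unit
vectors are $2\sqrt\e$-separated and $\e>\frac12$, then expanding the squared
norm of their sum gives $M\leq 2\e/(2\e-1)$, whatever the dimension.

The general principles used here are classical. Counting the possible answers to
binary queries is standard in learning theory, see \cite{KMT93}. Duchi and
Wainwright \cite{DW13} use sizes of balls instead of packings in Fano's method.
The exponential sum by which we bound $K$ is the device behind Shannon's lower
bound in rate--distortion theory and the lossy Kraft inequalities of
\cite{Cam73,Mer95}. Our contribution is the estimate \eqref{eq:one} below and
its use for the trees of \cite{EIS23}.

We also prove the entropy estimates that accompany the learning bound.

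\begin{theorem}\label{thm:ent}
Let $1\leq d\leq n$, $\e\in(0,1)$ and $m=2(n-d+1)$. Then
\begin{equation}\label{eq:ent-lb}
\log_2\msf{M}(\ms{B}_{n,d},\sqrt{2\e})\geq2^{d-1}\big((1-\e)\log_2m-1\big)
\end{equation}
and, for some $\kappa(d,\e)$ independent of $n$,
\begin{equation}\label{eq:ent-ub}
\log_2\msf{M}(\ms{F}_{n,d},\e)\leq\frac{64d^4e^{2d}}{\e^2}\log_2n+\kappa(d,\e).
\end{equation}
\end{theorem}

In particular, there are universal constants $c,C>0$ such that
\[
c\,2^d\log n\leq\log\msf{M}(\ms{F}_{n,d},\e)\leq 2^{Cd}\e^{-2}\log n
\]
when $n$ is large in terms of $d$ and $\e$. Since a maximal packing is a cover,
\eqref{eq:ent-ub} also bounds the covering numbers. The corresponding result
\cite[Theorem~9]{EIS23} has half the leading coefficient in
\eqref{eq:ent-lb},\footnote{The radius is printed there as $2\e$, but the proof
bounds the \emph{squared} distances from below by $2\e$. The printed version
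follows from \eqref{eq:ent-lb} for $\e\leq\frac12$, and it fails for
$\e\geq1/\sqrt2$ because $\msf{M}(\ms{B}_{n,1},\sqrt2)=2$. With the radius
$\sqrt{2\e}$, the argument of \cite{EIS23} gives $A$ with $1-2\e$ in place of
$1-\sqrt\e$, which is weaker for $\e>\frac14$. Corollary \ref{cor:EIS} closes
this gap.} and its upper bound, of order $2^{Cd}\e^{-4}\log n$, rests on the
junta theorem of Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO07}. We use
instead an argument of Filmus, Hatami, Keller and Lifshitz \cite{FHKL16}, which
needs only Markov's polynomial inequality and hypercontractivity.

\subsection*{Structure of the paper}

Section \ref{sec:2} contains the whole proof of Theorem \ref{thm:main},
followed by the counterexample for $\e\geq\frac23$. Theorem \ref{thm:ent},
which is not needed for the learning bounds, is proved in Section \ref{sec:3}.

\section{Bessel's inequality and query complexity}\label{sec:2}

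\begin{proof}[Proof of Proposition \ref{prop:count}]
Fix all the randomness, including the sample points if they are random. The
output is then determined by $Q$ answers in $\{-1,1\}$, so there are at most
$2^Q$ possible outputs and the algorithm succeeds on at most $2^QK$ members of
$\ms{G}$. Averaging over the randomness gives \eqref{eq:count}.
\end{proof}

We shall use Bessel's inequality in the following form.

\begin{lemma}\label{lem:bessel}
Let $\Phi=\{\pm e_1,\ldots,\pm e_N\}$, where $e_1,\ldots,e_N$ are orthonormal
in a real Hilbert space. For every vector $g$, there are numbers
$p_\phi\geq0$ with $\sum_{\phi\in\Phi}p_\phi\leq1$ such that
\begin{equation}
\forall\ \phi\in\Phi,\qquad\|g-\phi\|^2\geq1-p_\phi.
\end{equation}
\end{lemma}

\begin{proof}
Write $g=tu$ with $t\geq0$ and $\|u\|=1$, and let
$p_\phi=\max\{\langle u,\phi\rangle,0\}^2$. Then
$\sum_\phi p_\phi=\sum_i\langle u,e_i\rangle^2\leq1$ and
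$\|g-\phi\|^2\geq t^2-2t\sqrt{p_\phi}+1\geq1-p_\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:count}, with $\delta=0$ in the deterministic model, it
suffices to obtain each term of \eqref{eq:Lambda} as $\log_2(|\ms{G}|/K)$ for
a class $\ms{G}\subseteq\ms{B}_{n,d}$ and an admissible $K$.

Let $k=2^{d-1}$. Write points of the hypercube as
$(y,z)\in\{-1,1\}^{d-1}\times\{-1,1\}^{n-d+1}$, and put $f_y=f(y,\cdot)$ for
any function $f$. Let $\Phi=\{\pm z_1,\ldots,\pm z_{n-d+1}\}$, so that
$|\Phi|=m$, and let
\begin{equation}\label{eq:G}
\ms{G}\eqdef\big\{f:\ f_y\in\Phi\mbox{ for every }y\in\{-1,1\}^{d-1}\big\}.
\end{equation}
These are the decision trees which read $y$ and then return one signed
coordinate of $z$. There are $m^k$ of them, and they belong to $\ms{B}_{n,d}$
because the indicator of a value of $y$ has degree $d-1$.

By convexity, $m^{p-1}\leq\frac{1-p}{m}+p$ for $p\in[0,1]$. Hence Lemma
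\ref{lem:bessel} gives, for every function $g$ of $z$,
\begin{equation}\label{eq:one}
\sum_{\phi\in\Phi}m^{-\|g-\phi\|_{L_2}^2}\leq\sum_{\phi\in\Phi}m^{p_\phi-1}
\leq\sum_{\phi\in\Phi}\Big(\frac1m+p_\phi\Big)\leq2.
\end{equation}
Since $k\|h-f\|_{L_2}^2=\sum_y\|h_y-f_y\|_{L_2}^2$, every
$h:\{-1,1\}^n\to\R$ therefore satisfies
\begin{equation}\label{eq:product}
\sum_{f\in\ms{G}}m^{-k\|h-f\|_{L_2}^2}
=\prod_{y\in\{-1,1\}^{d-1}}\ \sum_{\phi\in\Phi}m^{-\|h_y-\phi\|_{L_2}^2}
\leq2^k.
\end{equation}
Each $f$ with $\|h-f\|_{L_2}^2\leq\e$ contributes at least $m^{-\e k}$ to the
left-hand side. So we may take $K=2^km^{\e k}$, and
$\log_2(|\ms{G}|/K)=k((1-\e)\log_2m-1)$ is the first term of
\eqref{eq:Lambda}.

For the second term, apply Lemma \ref{lem:bessel} to $g=h$ and the class
$\{\pm w_S:\ |S|\leq d\}$, which has $2\sum_{j\leq d}\binom nj$ members. A
member $\phi$ with $\|h-\phi\|_{L_2}^2\leq\e$ has $p_\phi\geq1-\e$, so we may
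take $K=r$.
\end{proof}

\begin{remark}\label{rem:sharp}
The threshold $\frac23$ in Corollary \ref{cor:EIS} is optimal. Each
coefficient $\hat f(\{i\})$ of a function $f\in\ms{B}_{5,1}$ is half the
difference of two values of $f$, so it lies in $\{-1,0,1\}$. By Parseval's
identity, $f=\pm w$ with $w$ in one of the triples $\{1,x_1,x_2\}$ and
$\{x_3,x_4,x_5\}$. If $T$ is the correct triple and $X$ is any point, then
\[
h=\frac13\sum_{v\in T}f(X)v(X)\,v
\]
is the average of three orthonormal functions, one of which is $f$. Thus
$\|h-f\|_{L_2}^2=\frac23$. In the query model, comparing $f(1,1,1,1,1)$ with
$f(1,1,-1,-1,-1)$ identifies $T$. Given a single random example $X$, we can
guess $T$ from the first coordinate of $X$ and be right with probability
$\frac12$. Consequently, for all $\e\geq\frac23$,
\[
\msf{Q}(\ms{B}_{5,1},\e)\leq2<\log_25=B\qquad\mbox{and}\qquad
\msf{Q}_r\big(\ms{B}_{5,1},\e,\tfrac12\big)\leq1<B+\log_2\tfrac12.
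\]
\end{remark}

\section{Metric entropy}\label{sec:3}

\subsection{Decision trees}

For the lower bound we run the greedy argument of Gilbert and Varshamov in the
class $\ms{G}$ of \eqref{eq:G}, keeping the notation introduced there.

\begin{proof}[Proof of \eqref{eq:ent-lb}]
Distinct members of $\Phi$ are at squared distance at least $2$, so for
$g\in\Phi$ we have
$\sum_{\phi\in\Phi}m^{-\|g-\phi\|_{L_2}^2/2}\leq1+\frac{m-1}{m}\leq2$.
Multiplying over $y$ as in \eqref{eq:product} gives
\[
\forall\ h\in\ms{G},\qquad\sum_{f\in\ms{G}}m^{-k\|h-f\|_{L_2}^2/2}\leq2^k.
\]
Hence a closed ball of radius $\sqrt{2\e}$ centered in $\ms{G}$ contains at
most $2^km^{\e k}$ members of $\ms{G}$. The balls of this radius around a
maximal $\sqrt{2\e}$-packing of $\ms{G}$ cover $\ms{G}$, so the packing has at
least $2^{-k}m^{(1-\e)k}$ elements.
\end{proof}

\subsection{Influences and juntas}

The upper bound uses two classical inequalities. The first is Markov's: a real
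polynomial $P$ of degree at most $d$ with $|P|\leq1$ on $[-1,1]$ satisfies
$|P'|\leq d^2$ on $[-1,1]$ (see \cite[Proposition~3.1]{FHKL16}). The second is
a consequence of hypercontractivity \cite[Theorem~9.22]{OD14}: if
$g:\{-1,1\}^n\to\R$ has degree at most $d$, then
\begin{equation}\label{eq:hyper}
\|g\|_{L_2}\leq e^d\|g\|_{L_1}.
\end{equation}

We claim no novelty for the next lemma. Its first half follows
\cite[Theorem~3.3 and Proposition~3.18]{FHKL16}, and discarding the variables
of small influence is the idea of Friedgut \cite{Fri98}. Other short proofs of
junta theorems for $\ms{F}_{n,d}$ appear in \cite[Section~4]{KK19} and
\cite[Theorem~4]{Zha24}.

\begin{lemma}\label{lem:junta}
Let $L=2d^2e^d$ and $\eta>0$. Every $f\in\ms{F}_{n,d}$ is within $L_2$-distance
$\eta$ of a function with values in $[-1,1]$ which depends on at most
$L^2/\eta^2$ variables.
\end{lemma}

\begin{proof}
Put $\partial_if=\sum_{S\ni i}\hat f(S)w_S$. The multilinear extension of $f$
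is bounded by $1$ on $[-1,1]^n$. So for $x\in\{-1,1\}^n$ and
$I\subseteq\{1,\ldots,n\}$, the polynomial
$P(t)=\sum_St^{|S\cap I|}\hat f(S)w_S(x)$ is bounded by $1$ on $[-1,1]$, and
Markov's inequality gives $|\sum_{i\in I}\partial_if(x)|=|P'(1)|\leq d^2$.
Applying this to $I=\{i:\ \partial_if(x)\geq0\}$ and to its complement, we get
$\sum_i|\partial_if(x)|\leq2d^2$. By \eqref{eq:hyper},
\[
\sum_{i=1}^n\|\partial_if\|_{L_2}\leq e^d\sum_{i=1}^n\|\partial_if\|_{L_1}\leq L.
\]
Thus $J=\{i:\ \|\partial_if\|_{L_2}>\eta^2/L\}$ has at most $L^2/\eta^2$
elements. The average $g$ of $f$ over the variables outside $J$ takes values in
$[-1,1]$ and satisfies
\[
\|f-g\|_{L_2}^2=\sum_{S\not\subseteq J}\hat f(S)^2
\leq\sum_{i\notin J}\|\partial_if\|_{L_2}^2
\leq\frac{\eta^2}{L}\sum_{i\notin J}\|\partial_if\|_{L_2}\leq\eta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:ent-ub}]
Take $\eta=\e/4$ and $s=\lfloor L^2/\eta^2\rfloor\leq64d^4e^{2d}/\e^2$. Fix a
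set $\Gamma$ of $\lceil1/\eta\rceil$ numbers such that every point of $[-1,1]$
is within $\eta$ of $\Gamma$. By Lemma \ref{lem:junta} and rounding, every
$f\in\ms{F}_{n,d}$ is within $\e/2$ of a function
$x\mapsto G(x_{i_1},\ldots,x_{i_s})$, where $G:\{-1,1\}^s\to\Gamma$ and the
indices may repeat. There are at most $n^s|\Gamma|^{2^s}$ such functions, and
none is within $\e/2$ of two elements of an $\e$-packing. This proves
\eqref{eq:ent-ub} with $\kappa(d,\e)=2^s\log_2\lceil4/\e\rceil$.
\end{proof}

\end{document}
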